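\documentclass[reqno]{amsart}
\usepackage{mathtools}
\usepackage{amssymb}
\usepackage{amsthm}

\title{The Limit Formula for Observable Diameter with General Screens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dpr}{d_{\operatorname{P}}}
\newcommand{\lip}{\operatorname{Lip}_1}
\DeclareMathOperator{\pd}{PartDiam}
\DeclareMathOperator{\od}{ObsDiam}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{abstract}
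The limit formula of Ozawa, Shioya and Yokota describes the observable diameter of a weak limit of pyramids when the screen is the real line. We extend it to every injective screen of bounded geometry. Conversely, a proper cocompact screen satisfies the formula only if it is injective, and a real Banach space satisfies it only if it is isometric to some $\ell_\infty^N$. For a Euclidean screen, the formula holds up to the projection constant of the screen, and no smaller factor works for all values of the mass parameter. We also prove an exact formula in terms of almost 1-Lipschitz maps, which applies to compact screens and to proper cocompact screens with a conical bicombing.
\end{abstract}
\maketitle

\section{Introduction}
Gromov's theory of mm-spaces~\cite{gromov} treats concentration of measure as a form of convergence. By an \emph{mm-space} we mean a complete separable metric space $X$ carrying a fully supported Borel probability measure $\mu_X$. A sequence of mm-spaces may have no limit among mm-spaces, but some subsequence always converges weakly to a \emph{pyramid}, which is a certain directed family of mm-spaces (see Section~\ref{sec:prelim}).

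Concentration is measured by mapping $X$ to a nonempty metric space $Y$, called the \emph{screen}. For a Borel probability measure $\nu$ on $Y$ and $\alpha\in(0,1)$, put
\[
\pd(\nu;\alpha)\coloneqq\inf\{\,\diam S\mid S\subset Y\text{ Borel},\ \nu(S)\ge\alpha\,\}.
\]
Writing $\lip(X,Y)$ for the set of 1-Lipschitz maps, we define the \emph{observable diameters} of an mm-space $X$ and of a pyramid $\P$, for $\kappa\in(0,1)$, by
\begin{align*}
\od(X,Y;-\kappa)&\coloneqq\sup_{f\in\lip(X,Y)}\pd(f_*\mu_X;1-\kappa),\\
\od(\P,Y;-\kappa)&\coloneqq\sup_{X\in\P}\od(X,Y;-\kappa).
\end{align*}
We say that \emph{the limit formula holds for $Y$} if
\begin{equation}\label{eq:LF}
\begin{aligned}
\od(\P,Y;-\kappa)&=\lim_{\eps\to0+}\liminf_{n\to\infty}\od(\P_n,Y;-(\kappa+\eps))\\
&=\lim_{\eps\to0+}\limsup_{n\to\infty}\od(\P_n,Y;-(\kappa+\eps))
\end{aligned}
\end{equation}
for every $\kappa\in(0,1)$ and every sequence of pyramids $\P_n$ converging weakly to a pyramid $\P$.

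Ozawa and Shioya~\cite{os} stated \eqref{eq:LF} for $Y=\R$. Yokota~\cite{yokota} found and repaired a gap in their proof, and later carried the formula over to real-valued observables on certain geometric data sets and on quasi-metric measure spaces~\cite{yokota2,yokota3}. The closest work on other screens is that of Kitabeppu and Nishida~\cite{kn}. For box-convergent mm-spaces they obtained two one-sided estimates, each with an additive Lipschitz error on one side \cite[Proposition~3.4]{kn}. For a fixed mm-space and converging screens that satisfy a Lipschitz approximation hypothesis, they proved, for almost every $\kappa$, convergence when the screens are compact and one inequality when they are not \cite[Theorem~1.1]{kn}.

The formula \eqref{eq:LF} is already false for the Euclidean plane, as a sequence of four-point spaces shows (Example~\ref{ex:tripod}). Our main theorem identifies the obstruction. A metric space $Y$ is \emph{injective} if every 1-Lipschitz map into $Y$ from a subset of any metric space has a 1-Lipschitz extension to the whole space. It has \emph{bounded geometry} if, for all $R,r>0$, there is $M$ such that every ball of radius $R$ is covered by $M$ balls of radius $r$. It is \emph{proper} if its closed balls are compact, and \emph{cocompact} if the images of one compact set under the isometries of $Y$ cover $Y$.

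\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item The limit formula holds for every injective metric space of bounded geometry.
\item The limit formula holds for a proper cocompact metric space $Y$ if and only if $Y$ is injective. If such a $Y$ is not injective, the formula fails for some box-convergent sequence of mm-spaces and some $\kappa$.
\item The limit formula holds for a nonzero real Banach space if and only if it is linearly isometric to $\ell_\infty^N=(\R^N,\|\cdot\|_\infty)$ for some finite $N$.
\end{enumerate}
\end{theorem}

The case $Y=\R$ of (1) is the theorem of \cite{os,yokota}. Part (1) also covers all compact injective spaces, all trees of bounded degree with unit edges, and finite $\ell_\infty$-products of these. Part (2) settles the question for every compact screen, and it rules out spheres, tori, and Euclidean and hyperbolic spaces of dimension at least two. Bounded geometry cannot be weakened to properness in (1), and cocompactness cannot be omitted in (2); see Examples~\ref{ex:infinite} and~\ref{ex:halfline}.

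For many screens that are not injective, an exact formula survives once errors are allowed along the sequence. A Borel map $f\colon X\to Y$ is \emph{1-Lipschitz up to $\delta$} if there is a Borel set $X_0$ with $\mu_X(X_0)\ge1-\delta$ on which $d(f(x),f(x'))\le d(x,x')+\delta$. Following \cite[Definition~3.3]{kn}, we use these maps in place of the 1-Lipschitz maps in the definition of $\od$, and we denote the result by $\od^\delta$. In the next theorem the screens may vary as well. Conical bicombings are defined in Section~\ref{sec:prelim}; normed, CAT(0) and injective spaces have them. We write $B(y,r)$ for a closed ball.

\begin{theorem}\label{thm:errors}
Let proper pointed metric spaces $(Y_n,o_n)$ converge to a proper space $(Y,o)$ in the pointed Gromov--Hausdorff sense. Assume one of the following.
\begin{enumerate}
\item[(a)] $\sup_n\diam Y_n<\infty$.
\item[(b)] Each $Y_n$ has a conical bicombing, $Y$ is cocompact, and there is $D>0$ such that, for each $n$, the images of $B(o_n,D)$ under the isometries of $Y_n$ cover $Y_n$.
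\end{enumerate}
If pyramids $\P_n$ converge weakly to $\P$ and $\kappa\in(0,1)$, then
\begin{align*}
\od(\P,Y;-\kappa)&=\lim_{\eps\to0+}\lim_{\delta\to0+}\liminf_{n\to\infty}\od^\delta(\P_n,Y_n;-(\kappa+\eps))\\
&=\lim_{\eps\to0+}\lim_{\delta\to0+}\limsup_{n\to\infty}\od^\delta(\P_n,Y_n;-(\kappa+\eps)).
\end{align*}
If in addition every $Y_n$ is injective, the same holds with $\od$ in place of $\od^\delta$.
\end{theorem}

No error appears on the left-hand side. The theorem applies, for instance, to a fixed hyperbolic space, and to hyperbolic $N$-spaces whose curvatures tend to zero. Pointed convergence alone does not give such an equality; see \cite[Remark~3.8]{kn}.

For the Euclidean space $\R^N$ we determine how far \eqref{eq:LF} can fail. Let $d\theta$ be the uniform probability measure on $S^{N-1}$, and put
\[
\lambda_N\coloneqq N\int_{S^{N-1}}|\langle e_1,\theta\rangle|\,d\theta=\frac{N\,\Gamma(N/2)}{\sqrt\pi\,\Gamma((N+1)/2)}.
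\]
Thus $\lambda_1=1$, $\lambda_2=4/\pi$, $\lambda_3=3/2$, and $\lambda_N\sim\sqrt{2N/\pi}$. This number is the projection constant of $\R^N$ \cite{grunbaum,rutovitz}, and also its Lipschitz extension constant \cite{rieffel}.

\begin{theorem}\label{thm:sharp}
If pyramids $\P_n$ converge weakly to $\P$ and $\kappa\in(0,1)$, then
\begin{align*}
\lambda_N^{-1}\od(\P,\R^N;-\kappa)&\le\lim_{\eps\to0+}\liminf_{n\to\infty}\od(\P_n,\R^N;-(\kappa+\eps))\\
&\le\lim_{\eps\to0+}\limsup_{n\to\infty}\od(\P_n,\R^N;-(\kappa+\eps))\\
&\le\od(\P,\R^N;-\kappa).
\end{align*}
The factor $\lambda_N^{-1}$ is sharp as $\kappa\to1-$: there are mm-spaces $X_n$ that box-converge to an mm-space $X$ and satisfy
\[
\lim_{\kappa\to1-}\frac{\limsup_{n\to\infty}\od(X_n,\R^N;-\kappa)}{\od(X,\R^N;-\kappa)}=\lambda_N^{-1}.
\]
\end{theorem}

The difficulty with an unbounded screen is that mass can escape to infinity. Yokota~\cite{yokota} deals with this by compressing $\R$ around quantiles, which uses the order of the line. We instead split the measures into finitely many distant pieces, each of which is tight or has small mass (Lemma~\ref{lem:split}). This is in the spirit of concentration-compactness \cite{lions,maris}, but the vanishing part has to be split too. We do that by radial projection from a median. Centers of mass were used earlier for concentration of maps by Gromov~\cite{gromov} and Funano~\cite{funano}.

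\section{Preliminaries}\label{sec:prelim}
We denote every metric by $d$, the Prokhorov distance by $\dpr$, and the box distance by $\Box$. Isomorphic mm-spaces are identified. A Borel probability measure $\nu$ on a complete separable space is regarded as the mm-space $(\supp\nu,d,\nu)$. We repeatedly use that $\pd(\nu;\alpha)\ge r$ if and only if every Borel set of diameter less than $r$ has $\nu$-measure less than $\alpha$. Both $\od$ and $\od^\delta$ are nonincreasing in $\kappa$, and $\od^\delta$ is nondecreasing in $\delta$, so the limits in $\eps$ and $\delta$ above exist in $[0,\infty]$.

\begin{lemma}[{\cite[Lemmas~3.1 and~3.8]{os}}]\label{lem:pd}
Let $\nu,\nu'$ be Borel probability measures on a complete separable metric space. Then $\pd(\nu;\alpha)$ is left-continuous in $\alpha$. If $\dpr(\nu,\nu')<\eps<1-\alpha$, then $\pd(\nu;\alpha)\le\pd(\nu';\alpha+\eps)+2\eps$.
\end{lemma}

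\begin{definition}[Pyramid, weak convergence]
Write $X'\prec X$ if some map in $\lip(X,X')$ pushes $\mu_X$ to $\mu_{X'}$. A \emph{pyramid} is a nonempty $\Box$-closed family of mm-spaces that is downward closed and upward directed for $\prec$. Pyramids $\P_n$ \emph{converge weakly} to $\P$ if $\Box(X,\P_n)\to0$ for every $X\in\P$ and $\liminf_n\Box(X,\P_n)>0$ for every $X\notin\P$.
\end{definition}

The family $\P_X\coloneqq\{X'\mid X'\prec X\}$ is a pyramid, and composing maps shows that $\od(\P_X,Y;-\kappa)=\od(X,Y;-\kappa)$.

\begin{lemma}[{\cite[Chapters~4--6]{shioya}}]\label{lem:box}
\leavevmode
\begin{enumerate}
\item Borel probability measures $\nu,\nu'$ on one complete separable metric space satisfy $\Box(\nu,\nu')\le2\dpr(\nu,\nu')$.
\item If $\Box(X_n,X)\to0$, then $\P_{X_n}\to\P_X$ weakly. Moreover, there are maps $\phi_n\colon X_n\to X$, 1-Lipschitz up to errors tending to zero, such that $(\phi_n)_*\mu_{X_n}\to\mu_X$ weakly.
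\item For the unit spheres $S^n\subset\R^{n+1}$ with the Euclidean distance and the uniform measure, $\P_{S^n}$ converges weakly to the pyramid of the one-point space.
\end{enumerate}
\end{lemma}

In the pointed Gromov--Hausdorff convergence $(Y_n,o_n)\to(Y,o)$ of proper spaces, there are $\rho_n\to\infty$, $\gamma_n\to0$ and Borel maps
\begin{equation}\label{eq:gh}
\psi_n\colon B(o_n,\rho_n)\to Y,\qquad\chi_n\colon B(o,\rho_n)\to Y_n
\end{equation}
that preserve the base points and change distances by at most $\gamma_n$. This is all we use about that convergence. The radii $\rho_n$ may be decreased, provided they still tend to infinity.

\begin{definition}[Conical bicombing]
A \emph{conical bicombing} on $Y$ is a choice, for all $x,y\in Y$, of a constant-speed shortest path $\sigma_{xy}\colon[0,1]\to Y$ from $x$ to $y$, such that
\[
d(\sigma_{xy}(t),\sigma_{x'y'}(t))\le(1-t)\,d(x,x')+t\,d(y,y').
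\]
\end{definition}

We recall some standard facts from \cite{ap,lang}. The spaces $\ell_\infty$ and $\ell_\infty^N$ are injective. So are the closed balls and the 1-Lipschitz retracts of an injective space. An injective space is complete and has a conical bicombing. In particular, an injective space of bounded geometry is proper. The next two lemmas are also well known.

\begin{lemma}\label{lem:onepoint}
If $Y$ is a 1-Lipschitz retract of every metric space obtained by adding one point to $Y$, then $Y$ is injective.
\end{lemma}
\begin{proof}
By Zorn's lemma, it is enough to extend $f\in\lip(A,Y)$, with $A\ne\emptyset$, to one further point $x$. The function $u(y)\coloneqq\inf_{a\in A}(d(y,f(a))+d(a,x))$ satisfies
\[
|u(y)-u(y')|\le d(y,y')\le u(y)+u(y').
\]
If $u$ vanishes at a point, call that point $z$. Otherwise $d(p,y)\coloneqq u(y)$ defines a metric on $Y\cup\{p\}$, and we let $z$ be the image of $p$ under a 1-Lipschitz retraction. In both cases $d(z,f(a))\le u(f(a))\le d(x,a)$ for $a\in A$, so we may set $f(x)\coloneqq z$.
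\end{proof}

\begin{lemma}\label{lem:approx}
Let $Y$ be injective, $A$ a subset of a metric space $X$, and $\delta>0$. If $f\colon A\to Y$ satisfies $d(f(a),f(b))\le d(a,b)+\delta$, then some $g\in\lip(X,Y)$ is within $\delta/2$ of $f$ on $A$. Consequently, if $Y$ is also separable and $\delta<\kappa<1$, every pyramid $\P$ satisfies
\begin{equation}\label{eq:remove}
\od^\delta(\P,Y;-\kappa)\le\od(\P,Y;-(\kappa-\delta))+\delta.
\end{equation}
\end{lemma}
\begin{proof}
Add to $X$ a point $a'$ for each $a\in A$, with $d(a',x)\coloneqq d(a,x)+\delta/2$ for $x\in X$ and $d(a',b')\coloneqq d(a,b)+\delta$ for $a\ne b$. The map $a'\mapsto f(a)$ is 1-Lipschitz. Extend it to the enlarged space and restrict the extension to $X$ to obtain $g$.

For \eqref{eq:remove}, let $f$ be 1-Lipschitz up to $\delta$ and take $A=X_0$. If $g_*\mu_X(S)\ge1-\kappa+\delta$, then the closed $\delta/2$-neighborhood of $S$ has $f_*\mu_X$-measure at least $1-\kappa$.
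\end{proof}

The following lemma is a form of \cite[Proposition~3.11]{yokota3}. We include a short proof.

\begin{lemma}\label{lem:member}
Let $\P_n\to\P$ weakly, let $X_n\in\P_n$, and let $Y$ be complete and separable. Suppose that $f_n\colon X_n\to Y$ is 1-Lipschitz up to $\delta_n\to0$ and that $(f_n)_*\mu_{X_n}$ converges weakly to a probability measure $\omega$. Then, for every $\kappa\in(0,1)$,
\[
\pd(\omega;1-\kappa)\le\od(\P,Y;-\kappa).
\]
\end{lemma}
\begin{proof}
Embed $Y$ isometrically in $\ell_\infty$. Lemma~\ref{lem:approx} gives $g_n\in\lip(X_n,\ell_\infty)$ within $\delta_n$ of $f_n$ outside a set of measure at most $\delta_n$. Hence $\omega_n\coloneqq(g_n)_*\mu_{X_n}$ converges weakly to $\omega$ in a closed separable subspace of $\ell_\infty$. We have $\omega_n\in\P_n$, and $\Box(\omega_n,\omega)\to0$ by Lemma~\ref{lem:box}(1). Therefore $\omega\in\P$. Now use the inclusion $\supp\omega\to Y$.
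\end{proof}

\section{Counterexamples}
\begin{example}\label{ex:tripod}
Let $X$ consist of three points at mutual distance $2$, with equal masses. Form $X_n$ by adding a point of mass $1/n$ at distance $1$ from all three, and multiplying the other masses by $1-1/n$. Then $\Box(X_n,X)\to0$. Fix $\kappa\in(1/3,2/3)$. Since $X$ embeds isometrically in the plane, $\od(X,\R^2;-\kappa)=2$. A 1-Lipschitz map $X_n\to\R^2$ sends the three points into a unit disc, so two of the images are at most $\sqrt3$ apart. Thus $\od(X_n,\R^2;-\kappa)\le\sqrt3$ for large $n$, and \eqref{eq:LF} fails.
\end{example}

Points of vanishing mass produce a counterexample for every proper cocompact screen that is not injective. The proof adapts the classical argument with extremal separated sets, which shows that a 1-Lipschitz surjection of a compact metric space onto itself is an isometry (see \cite[Section~1.6]{bbi}).

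\begin{proposition}\label{prop:necessary}
Let $Y$ be proper and cocompact. Suppose that
\begin{equation}\label{eq:H}
\od(X,Y;-\kappa)\le\limsup_{n\to\infty}\od(X_n,Y;-\kappa)
\end{equation}
whenever $\Box(X_n,X)\to0$ and $\kappa\in(0,1)$. Then $Y$ is injective.
\end{proposition}
\begin{proof}
We may assume that $Y$ has at least two points. Let $E=Y\cup\{p\}$ be a one-point metric extension. By Lemma~\ref{lem:onepoint}, we need only find a 1-Lipschitz retraction $E\to Y$. Fix a compact set $K$ whose images under the isometries of $Y$ cover $Y$, and a fully supported probability measure $\xi$ on $E$.

Fix a positive integer $j$. By a \emph{configuration} we mean a tuple $(c,x_1,\dots,x_k)$ in $Y$ such that $x_a\in B(c,j)$ and $d(x_a,x_b)\ge1/j$ for $a\ne b$. Any configuration can be moved by an isometry so that $c\in K$. Hence there is a largest possible $k$, and $k\ge2$ when $j$ is large. For this $k$, the configurations with $c\in K$ form a compact set. We may therefore choose $(c_j,x_1,\dots,x_k)$, with $c_j\in K$, that minimizes $\sum_{a<b}d(x_a,x_b)$ among all configurations of this size. Put $F_j\coloneqq\{x_1,\dots,x_k\}$.

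Let $\mu$ be the uniform probability measure on $F_j$. Set
\[
X\coloneqq(F_j,d,\mu),\qquad X_n\coloneqq\Bigl(E,d,\bigl(1-\tfrac1n\bigr)\mu+\tfrac1n\xi\Bigr),\qquad\kappa\coloneqq1-\frac3{2k}.
\]
Then $\Box(X_n,X)\to0$, and the inclusion shows that $\od(X,Y;-\kappa)\ge1/j$. For $n\ge4$, any two points of $F_j$ together have $\mu_{X_n}$-measure at least $1-\kappa$. So every $g\in\lip(E,Y)$ satisfies
\[
\pd(g_*\mu_{X_n};1-\kappa)\le\min_{a\ne b}d(g(x_a),g(x_b)).
\]
By \eqref{eq:H}, the supremum of the right-hand side over $g$ is at least $1/j$. Composing with isometries, we may require $g(c_j)\in K$. The Arzel\`a--Ascoli theorem now gives $f_j\in\lip(E,Y)$ such that $f_j(c_j)\in K$ and $d(f_j(x_a),f_j(x_b))\ge1/j$ for $a\ne b$.

The image under $f_j$ of the chosen configuration is again a configuration. Minimality of the sum and maximality of $k$ give, respectively:
\begin{enumerate}
\item[(i)] $f_j$ preserves distances on $F_j$;
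\item[(ii)] $F_j$ is $1/j$-dense in $B(c_j,j)$, and $f_j(F_j)$ is $1/j$-dense in $B(f_j(c_j),j)$.
\end{enumerate}
In particular,
\begin{equation}\label{eq:almostiso}
d(f_j(y),f_j(y'))\ge d(y,y')-4/j\qquad\text{for }y,y'\in B(c_j,j).
\end{equation}

Since $c_j$ and $f_j(c_j)$ stay in $K$, a subsequence of $(f_j)$ converges uniformly on bounded sets to some $f\in\lip(E,Y)$. By \eqref{eq:almostiso}, $f|_Y$ preserves distances. Given $z\in Y$, property (ii) provides, for large $j$, points $y_j\in F_j$ with $d(f_j(y_j),z)\le1/j$. These points are bounded, by \eqref{eq:almostiso} with $y'=c_j$. Any cluster point of them along the subsequence is mapped to $z$ by $f$. Thus $f|_Y$ is an isometry onto $Y$, and $(f|_Y)^{-1}\circ f$ is the required retraction.
\end{proof}

\begin{example}\label{ex:infinite}
Suppose that there are $c>0$ and maps $f_n\in\lip(S^n,Y)$, for all $n$, with $d(f_n(x),f_n(x'))\ge c|x-x'|$. The preimage of a set of diameter less than $c$ lies in a cap $\{x\mid\langle x,x_0\rangle\ge1/2\}$, whose measure tends to zero. Hence $\liminf_n\od(S^n,Y;-\kappa)\ge c$ for every $\kappa\in(0,1)$. By Lemma~\ref{lem:box}(3), the limit formula fails for $Y$.

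Such maps exist for every infinite-dimensional Banach space, by Dvoretzky's theorem~\cite{dvoretzky}: for each $n$ there is a linear map $T\colon\R^{n+1}\to Y$ with $|x|/2\le\|Tx\|\le|x|$. They also exist for
\[
Y\coloneqq\{\,(t,x)\in[0,\infty)\times\ell_\infty\mid0\le x_k\le\min\{1,(t-k)^+\}\text{ for all }k\ge1\,\}
\]
with the maximum metric. Indeed, $Y$ contains every cube $[0,1]^k$, and we can take $f_n(x)\coloneqq((1+\langle x,\theta_l\rangle)/2)_{l=1}^k$ and $c=1/4$, where $\theta_1,\dots,\theta_k$ is a $1/2$-net of $S^n$. This $Y$ is proper, because only finitely many coordinates are nonzero on a bounded subset. It is injective, because truncating the coordinates is a 1-Lipschitz retraction of $\R\times\ell_\infty$ onto $Y$.
\end{example}

\begin{example}\label{ex:halfline}
The subsets $\{-1\}\cup[0,\infty)$ and $[0,\infty)$ of $\R$ embed isometrically in each other, so they give the same observable diameters. The limit formula holds for the second by Theorem~\ref{thm:main}(1), and hence for the first. The first has bounded geometry and is proper, but it is not injective.
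\end{example}

\section{Proof of Main Theorems}
Given finite measures $\nu_n$ on spaces $Y_n$, we call a sequence of Borel sets $A_n\subset Y_n$ \emph{tight} if there are points $y_n\in Y_n$ with
\[
\lim_{R\to\infty}\limsup_{n\to\infty}\nu_n(A_n\setminus B(y_n,R))=0.
\]

\begin{lemma}\label{lem:split}
Let $Y_n$ be proper metric spaces with conical bicombings. Assume that, for some $M$ independent of $n$, every ball of radius $1$ in $Y_n$ is covered by $M$ balls of radius $1/8$. Let $\nu_n$ be Borel probability measures on $Y_n$, and let $\alpha\in(0,1)$. After passing to a subsequence, there are Borel sets $A_{n,1},\dots,A_{n,m}\subset Y_n$, with $m$ independent of $n$, such that:
\begin{enumerate}
\item $\nu_n(A_{n,i})\to w_i>0$, and $w_1+\dots+w_m=1$;
\item $d(A_{n,i},A_{n,j})\to\infty$ for $i\ne j$;
\item for each $i$, either $(A_{n,i})_n$ is tight or $w_i\le\alpha$.
\end{enumerate}
\end{lemma}
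\begin{proof}
We first perform one splitting for arbitrary finite measures $\nu_n$ whose total masses $v_n$ converge to a positive number. We claim that, along a subsequence, there are Borel sets $A_{n,0},\dots,A_{n,M}$, possibly empty, with the following properties. Their mutual distances tend to infinity, the measure of the complement of their union tends to zero, $(A_{n,0})_n$ is tight, and $\nu_n(A_{n,l})\le\frac58v_n$ for $l\ge1$.

Fix $z_0\in Y_n$ and consider the continuous function
\[
\Phi(z)\coloneqq\int\bigl(d(z,y)-d(z,z_0)+d(z,z_0)-d(z_0,y)\bigr)\,d\nu_n(y)
=\int\bigl(d(z,y)-d(z_0,y)\bigr)\,d\nu_n(y).
\]
If $\nu_n(B(z_0,R))\ge\frac23v_n$, then $\Phi(z)\ge v_n(\frac13d(z,z_0)-2R)$. So $\Phi$ attains its minimum at some point $c_n$. For $y$ with $d(c_n,y)\ge1$, define
\[
\pi_n(y)\coloneqq\sigma_{c_ny}\bigl(1/d(c_n,y)\bigr)\in B(c_n,1).
\]
With $s=d(c_n,y)\ge1$ and $s'=d(c_n,y')\ge1$, the conical inequality gives
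\begin{equation}\label{eq:radial}
d(\pi_n(y),\pi_n(y'))\le\frac{d(y,y')}{s}+s'\Bigl|\frac1s-\frac1{s'}\Bigr|\le\frac{2\,d(y,y')}{s}.
\end{equation}

Next we show that
\begin{equation}\label{eq:median}
\nu_n\bigl(\pi_n^{-1}(B(p,1/4))\bigr)\le\tfrac58v_n\qquad\text{for every }p\in Y_n.
\end{equation}
Let $V$ be the preimage in question. If it is nonempty, then $d(p,c_n)\le5/4$. For $y\in V$ we have $d(p,y)\le1/4+d(\pi_n(y),y)=d(c_n,y)-3/4$. For any other $y$ we have $d(p,y)\le d(c_n,y)+5/4$. Therefore
\[
0\le\Phi(p)-\Phi(c_n)\le-\tfrac34\nu_n(V)+\tfrac54(v_n-\nu_n(V)),
\]
which is \eqref{eq:median}.

Pass to a subsequence along which $t(R)\coloneqq\lim_n\nu_n(B(c_n,R))$ exists for every positive integer $R$, and put $t\coloneqq\sup_Rt(R)$. Choose integers $R_n\to\infty$ so slowly that both $\nu_n(B(c_n,R_n))$ and $\nu_n(B(c_n,2R_n))$ tend to $t$. Set
\[
A_{n,0}\coloneqq B(c_n,R_n),\qquad W_n\coloneqq Y_n\setminus B(c_n,2R_n).
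\]
Then $(A_{n,0})_n$ is tight, $d(A_{n,0},W_n)\ge R_n$, and the annulus between the two sets has measure tending to zero.

Cover $B(c_n,1)$ by balls $B(p_{n,l},1/8)$, $l=1,\dots,M$, and put $\tau_n\coloneqq R_n^{-1/2}$. By Fubini's theorem, there is $s_n\in[1/8,1/4]$ for which the set
\[
Z_n\coloneqq\{\,y\in W_n\mid|d(\pi_n(y),p_{n,l})-s_n|\le\tau_n\text{ for some }l\,\}
\]
has measure at most $16M\tau_nv_n$. Let $A_{n,l}$ consist of those $y\in W_n\setminus Z_n$ for which $l$ is the first index with $d(\pi_n(y),p_{n,l})\le s_n$. These sets partition $W_n\setminus Z_n$, and each has measure at most $\frac58v_n$ by \eqref{eq:median}. If $y\in A_{n,l}$ and $y'\in A_{n,l'}$ with $1\le l<l'$, then
\[
d(\pi_n(y),p_{n,l})<s_n-\tau_n,\qquad d(\pi_n(y'),p_{n,l})>s_n+\tau_n.
\]
By \eqref{eq:radial}, $d(y,y')\ge2\tau_nR_n=2\sqrt{R_n}$. The claim follows.

Now apply the claim to the given probability measures. Pass to a subsequence along which the masses of the pieces converge, and discard the pieces of limit mass zero. For each remaining piece with $l\ge1$, apply the claim to the restriction of $\nu_n$ to that piece, and intersect the new sets with the piece. After $k$ such rounds there are finitely many pieces, they satisfy (1) and (2), and each is tight or has limit mass at most $(5/8)^k$. Take $k$ with $(5/8)^k\le\alpha$.
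\end{proof}

In what follows, an index $i$ is called \emph{light} if $(A_{n,i})_n$ is not tight. A light index has $w_i\le\alpha$.

\begin{lemma}\label{lem:lower}
Let $(Y_n,o_n)\to(Y,o)$ be a pointed Gromov--Hausdorff convergent sequence of proper spaces, let $\P_n\to\P$ weakly, and let $\kappa\in(0,1)$. Then
\begin{equation}\label{eq:lower}
\od(\P,Y;-\kappa)\le\lim_{\eps\to0+}\lim_{\delta\to0+}\liminf_{n\to\infty}\od^\delta(\P_n,Y_n;-(\kappa+\eps)).
\end{equation}
If every $Y_n$ is injective, then $\od^\delta$ may be replaced by $\od$.
\end{lemma}
\begin{proof}
The argument is that of \cite[Proposition~3.4 and Theorem~3.7]{kn}. Let $X\in\P$ and $f\in\lip(X,Y)$. Choose $X_n\in\P_n$ that box-converge to $X$, and take $\phi_n$ from Lemma~\ref{lem:box}(2). The measures $\nu_n\coloneqq(f\circ\phi_n)_*\mu_{X_n}$ converge weakly to $\nu\coloneqq f_*\mu_X$, so $\nu_n(B(o,\rho_n))\to1$. Extend the map $\chi_n$ in \eqref{eq:gh} by a constant. Then $f_n\coloneqq\chi_n\circ f\circ\phi_n$ is 1-Lipschitz up to an error tending to zero.

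For $S\subset Y_n$, the set $\chi_n^{-1}(S)\cap B(o,\rho_n)$ has diameter at most $\diam S+\gamma_n$. With Lemma~\ref{lem:pd}, this gives, for small $\eps>0$ and every $\delta>0$,
\begin{align*}
\pd(\nu;1-\kappa-3\eps)&\le\liminf_n\pd(\nu_n;1-\kappa-2\eps)\\
&\le\liminf_n\pd((f_n)_*\mu_{X_n};1-\kappa-\eps)\\
&\le\liminf_n\od^\delta(\P_n,Y_n;-(\kappa+\eps)).
\end{align*}
Let $\delta\to0$ and then $\eps\to0$, using left-continuity, and take the supremum over $X$ and $f$. This proves \eqref{eq:lower}. The last assertion follows from \eqref{eq:remove}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:errors}]
By Lemma~\ref{lem:lower} and the inequality $\od\le\od^\delta$, all the assertions follow once we show that, for $0<\alpha<\beta<1$,
\[
\lim_{\delta\to0+}\limsup_{n\to\infty}\od^\delta(\P_n,Y_n;-(1-\alpha))\le\od(\P,Y;-(1-\beta)).
\]
Let $r>0$ be smaller than the left-hand side. Along a subsequence, there are $X_n\in\P_n$ and maps $f_n\colon X_n\to Y_n$, 1-Lipschitz up to $\delta_n\to0$, such that $\nu_n\coloneqq(f_n)_*\mu_{X_n}$ satisfies
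\begin{equation}\label{eq:spread}
\nu_n(S)<\alpha\qquad\text{for every Borel set $S$ with }\diam S<r.
\end{equation}

In case (a), take $m=1$, $A_{n,1}\coloneqq Y_n$ and $D\coloneqq\sup_n\diam Y_n$. In case (b), every unit ball of $Y_n$ is isometric to a subset of $B(o_n,D+1)$. By \eqref{eq:gh} and the properness of $Y$, the covering hypothesis of Lemma~\ref{lem:split} holds for large $n$, and we take $A_{n,1},\dots,A_{n,m}$ from that lemma. If $m\ge2$, the geodesic spaces $Y_n$ have diameters tending to infinity. In that case $Y$ is unbounded, and so is the orbit of $o$ under its isometry group.

Let $L_n\to\infty$ be the least distance between two of the pieces, with $L_n\coloneqq\infty$ if $m=1$. Decrease the radii in \eqref{eq:gh} so that $\rho_n/L_n\to0$. We define maps $q_{n,i}\colon A_{n,i}\to Y$ as follows.

If $i$ is light, let $q_{n,i}$ be the constant map to $o$. If the $i$th sequence is tight with centers $y_{n,i}$, choose isometries $g_{n,i}$ of $Y_n$ with $g_{n,i}(y_{n,i})\in B(o_n,D)$. Replace $A_{n,i}$ by its intersection with $g_{n,i}^{-1}(B(o_n,\rho_n))$, which does not change $w_i$, and put $q_{n,i}\coloneqq\psi_n\circ g_{n,i}$.

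By Prokhorov's theorem, we may assume that $(q_{n,i})_*(\nu_n|_{A_{n,i}})$ converges weakly to a measure $\omega_i$ on $Y$ of mass $w_i$. We claim that
\begin{equation}\label{eq:profile}
\omega_i(S)\le\alpha\qquad\text{for every Borel set $S\subset Y$ with }\diam S<r.
\end{equation}
This is clear for a light index. For any other index, take an open set $U\supset S$ with $\diam U<r$. For large $n$ we have $\diam q_{n,i}^{-1}(U)\le\diam U+\gamma_n<r$, so \eqref{eq:spread} and the portmanteau theorem give $\omega_i(U)\le\alpha$.

Choose $R$ with $\sum_i\omega_i(Y\setminus B(o,R))<\beta-\alpha$. Choose isometries $h_1,\dots,h_m$ of $Y$ with $d(h_i(o),h_j(o))>2R+r$ for $i\ne j$, and set $\omega\coloneqq\sum_i(h_i)_*\omega_i$. A set of diameter less than $r$ meets at most one of the balls $B(h_i(o),R)$. By \eqref{eq:profile}, its $\omega$-measure is less than $\beta$. Hence $\pd(\omega;\beta)\ge r$.

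Finally, let $q_n\colon Y_n\to Y$ equal $h_i\circ q_{n,i}$ on $A_{n,i}$ and equal $o$ elsewhere. Then $(q_n)_*\nu_n\to\omega$ weakly. On each piece, $q_n$ increases distances by at most $\gamma_n$. If $y$ and $y'$ lie in different pieces and $n$ is large, then
\[
d(q_n(y),q_n(y'))\le2(\rho_n+\gamma_n)+\max_{i,j}d(h_i(o),h_j(o))\le L_n\le d(y,y').
\]
So $q_n\circ f_n$ is 1-Lipschitz up to an error tending to zero. Lemma~\ref{lem:member} yields $\od(\P,Y;-(1-\beta))\ge r$, as required.
\end{proof}

Without cocompactness the pieces cannot be moved by isometries. For an injective screen, we send them instead to their positions at one fixed stage of the sequence.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(1) Let $Y$ be injective and of bounded geometry. By Lemma~\ref{lem:lower} with $Y_n=Y$, it remains to show that, for $0<\alpha<\beta<1$,
\[
\limsup_{n\to\infty}\od(\P_n,Y;-(1-\alpha))\le\od(\P,Y;-(1-\beta)).
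\]
Let $r>0$ be smaller than the left-hand side. Along a subsequence, choose $X_n\in\P_n$ and $f_n\in\lip(X_n,Y)$ such that $\nu_n\coloneqq(f_n)_*\mu_{X_n}$ satisfies \eqref{eq:spread}. Take pieces $A_{n,i}$ from Lemma~\ref{lem:split}, and fix $0<\tau<\min\{r/6,\beta-\alpha\}$.

Intersect the tight pieces with balls of one large radius about their centers. We can do this so that the union $C_n$ of these intersections and of the light pieces has $\nu_n(C_n)\ge1-\tau$ for large $n$. By bounded geometry, each intersection can be partitioned into a bounded number of Borel \emph{cells} of diameter at most $\tau$. Count each light piece as a single cell. Along a subsequence, we may list the nonempty cells as $C_{n,1},\dots,C_{n,k}$, where $k$ and the index of the piece containing $C_{n,l}$ do not depend on $n$.

Pick $x_{n,l}\in C_{n,l}$. Along a further subsequence, $d(x_{n,l},x_{n,l'})$ has a finite limit when the two cells lie in the same piece. It tends to infinity otherwise. Fix a large $n_0$, put $z_l\coloneqq x_{n_0,l}$, and define $q_n\colon C_n\to Y$ by $q_n\coloneqq z_l$ on $C_{n,l}$. If $n_0$ is large enough, then the following hold for all sufficiently large $n$ and all $y,y'\in C_n$:
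\begin{itemize}
\item if $y,y'$ lie in the same tight piece, then $|d(q_n(y),q_n(y'))-d(y,y')|\le3\tau$;
\item if they lie in the same light piece, then $q_n(y)=q_n(y')$;
\item if they lie in different pieces, then $r<d(q_n(y),q_n(y'))\le d(y,y')$.
\end{itemize}
Let $H$ be a closed ball containing $z_1,\dots,z_k$. It is compact and injective. Lemma~\ref{lem:approx} gives $u_n\in\lip(Y,H)$ within $3\tau/2$ of $q_n$ on $C_n$. Passing to a subsequence, we may assume that $(u_n)_*\nu_n$ converges weakly to a probability measure $\omega$ on $H$.

Let $U\subset Y$ be open with $\diam U<r-6\tau$. The image of $u_n^{-1}(U)\cap C_n$ under $q_n$ has diameter less than $r-3\tau$. So $u_n^{-1}(U)\cap C_n$ lies in a single piece. If that piece is tight, the set has diameter less than $r$, and its measure is less than $\alpha$ by \eqref{eq:spread}. If the piece is light, its measure is at most $\alpha+o(1)$. Therefore
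\[
\omega(U)\le\liminf_n\nu_n(u_n^{-1}(U))\le\alpha+\tau<\beta.
\]
Every set of diameter less than $r-6\tau$ lies in such a $U$, so $\pd(\omega;\beta)\ge r-6\tau$. Lemma~\ref{lem:member}, applied to $u_n\circ f_n$, gives $\od(\P,Y;-(1-\beta))\ge r-6\tau$. Letting $\tau\to0$ proves (1).

(2) A proper cocompact space has bounded geometry, so injectivity is sufficient by (1). If $Y$ is not injective, Proposition~\ref{prop:necessary} gives $\kappa$ and a box-convergent sequence $X_n\to X$ that violate \eqref{eq:H}. Then $\P_{X_n}\to\P_X$ weakly, and
\begin{align*}
\lim_{\eps\to0+}\limsup_n\od(X_n,Y;-(\kappa+\eps))&\le\limsup_n\od(X_n,Y;-\kappa)\\
&<\od(X,Y;-\kappa).
\end{align*}

(3) Example~\ref{ex:infinite} excludes infinite dimension. A normed space of finite dimension $N$ is proper and cocompact. By Nachbin's theorem~\cite{nachbin} (see also \cite{ap}), it is injective exactly when it is linearly isometric to $\ell_\infty^N$. Now apply (2).
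\end{proof}

We turn to the Euclidean screen. The spherical averages below are those used for projection and extension constants in \cite{grunbaum,rutovitz,rieffel}. Let $E\coloneqq C(S^{N-1})$ with the supremum norm, and let $\iota\colon\R^N\to E$ be the linear isometric embedding $\iota(x)\coloneqq\langle x,\cdot\,\rangle$.

\begin{lemma}\label{lem:jacobian}
If $f\in\lip(E,\R^N)$, then $|\det D(f\circ\iota)|\le\lambda_N^{-N}$ almost everywhere.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the compact convex set of $N\times N$ matrices whose trace norm, the sum of the singular values, is at most $N/\lambda_N$. By the arithmetic--geometric mean inequality, it suffices to show that $D(f\circ\iota)\in\mathcal C$ almost everywhere.

Given $\eta>0$, take a continuous partition of unity $\varphi_1,\dots,\varphi_k$ on $S^{N-1}$ such that $\varphi_l$ is supported within distance $\eta$ of a point $\theta_l\in S^{N-1}$. Define $J\colon\R^N\to\ell_\infty^k$ and $T\colon\ell_\infty^k\to E$ by
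\[
J(x)\coloneqq(\langle x,\theta_l\rangle)_l,\qquad T(a)\coloneqq\sum_la_l\varphi_l.
\]
Then $T$ is 1-Lipschitz and $\|TJx-\iota(x)\|\le\eta|x|$. Mollify $f\circ T$ to obtain a smooth $g\in\lip(\ell_\infty^k,\R^N)$ uniformly within $\eta$ of it.

At any point, the partial derivatives $v_l\coloneqq\partial_lg$ satisfy $\sum_l|\langle v_l,\theta\rangle|\le1$ for each $\theta\in S^{N-1}$, because $\langle g,\theta\rangle$ is 1-Lipschitz for the maximum norm. Integrating over $\theta$ gives $\sum_l|v_l|\le N/\lambda_N$. Hence $D(g\circ J)=\sum_lv_l\theta_l^{\mathsf T}$ lies in $\mathcal C$ everywhere.

As $\eta\to0$, the maps $g\circ J$ converge locally uniformly to $f\circ\iota$, so their derivatives converge as distributions. Since $\mathcal C$ is closed and convex, every mollification of $D(f\circ\iota)$ takes values in $\mathcal C$. The same is then true of $D(f\circ\iota)$ at its Lebesgue points.
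\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The last inequality follows from Theorem~\ref{thm:errors} with $Y_n=\R^N$, since $\od\le\od^\delta$. For the first, let $f\colon X\to\R^N$ be 1-Lipschitz up to $\delta<1$, with associated set $X_0$. For $\theta\in S^{N-1}$ put
\[
u_\theta(x)\coloneqq\inf_{x'\in X_0}\bigl(\langle f(x'),\theta\rangle+d(x,x')\bigr),\qquad g(x)\coloneqq N\int_{S^{N-1}}u_\theta(x)\,\theta\,d\theta.
\]
The function $u_\theta$ is finite and 1-Lipschitz, and it is within $\delta$ of $\langle f,\theta\rangle$ on $X_0$. For fixed $x$, it is bounded and upper semicontinuous in $\theta$, so $g$ is well defined. For $v\in\R^N$ and a bounded Borel function $a$, we have
\[
N\int\langle v,\theta\rangle\,\theta\,d\theta=v,\qquad\Bigl|N\int a(\theta)\,\theta\,d\theta\Bigr|\le\lambda_N\sup|a|.
\]
Thus $g$ is $\lambda_N$-Lipschitz, and $|g-f|\le\lambda_N\delta$ on $X_0$. As in Lemma~\ref{lem:approx}, it follows that, for $\delta<\kappa+\eps<1$,
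\[
\od^\delta(\P_n,\R^N;-(\kappa+\eps))\le\lambda_N\od(\P_n,\R^N;-(\kappa+\eps-\delta))+2\lambda_N\delta.
\]
Inserting this in \eqref{eq:lower} proves the first inequality.

For sharpness, let $X$ be the closed unit ball $B^N\subset\R^N$ with normalized Lebesgue measure $\mu$. Fix a fully supported probability measure $\xi$ on the separable space $E$, and put
\[
X_n\coloneqq\Bigl(E,\|\cdot\|,\bigl(1-\tfrac1n\bigr)\iota_*\mu+\tfrac1n\xi\Bigr).
\]
Then $\Box(X_n,X)\to0$. The isodiametric inequality gives
\[
2\alpha^{1/N}\le\od(X,\R^N;-(1-\alpha))\le2\qquad\text{for }\alpha\in(0,1).
\]
By the inequality just proved, the ratio in the theorem is at least $\lambda_N^{-1}$ for every $\kappa$. Let $c>0$ be smaller than its upper limit as $\kappa\to1-$. We must show that $c\le\lambda_N^{-1}$.

There are $\alpha_j\to0$, $n_j\to\infty$ and $f_j\in\lip(E,\R^N)$ with $f_j(0)=0$ such that
\[
\pd((f_j)_*\mu_{X_{n_j}};\alpha_j)>2r_j,\qquad\text{where }r_j\coloneqq c\,\alpha_j^{1/N}.
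\]
Put $h_j\coloneqq f_j\circ\iota$. Then $(h_j)_*\mu(B(z,r_j))\le\alpha_j/(1-1/n_j)$ for every $z\in\R^N$. On the other hand, Fubini's theorem gives
\[
\int_{\R^N}(h_j)_*\mu(B(z,r_j))\,dz=c^N\alpha_j\vol(B^N).
\]
The integrand vanishes outside the closed $r_j$-neighborhood of $h_j(B^N)$. That neighborhood therefore has volume at least $(1-1/n_j)\,c^N\vol(B^N)$.

Since $E$ is separable, a subsequence of $(f_j)$ converges uniformly on compact sets to some $f\in\lip(E,\R^N)$. Put $h\coloneqq f\circ\iota$. Every open set containing the compact set $h(B^N)$ contains the above neighborhoods for large $j$ in the subsequence. Hence $\vol h(B^N)\ge c^N\vol(B^N)$. The area formula and Lemma~\ref{lem:jacobian} now give
\[
c^N\vol(B^N)\le\int_{B^N}|\det Dh|\,dx\le\lambda_N^{-N}\vol(B^N),
\]
so $c\le\lambda_N^{-1}$.
\end{proof}

\end{document}
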